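# Stochastic Trust-Region Methods with Sample Sizes Depending on Their Own Radius: A Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the STRME method of Wang and Yuan, the trust-region radius is $\delta_k=\mu_k\|g_k\|$, while the sample size needed to compute $g_k$ is prescribed in terms of $\delta_k$. We ask what happens if gradients are simply drawn until their number is at least $c_g/\delta_k^2$, and the step is then tested on $c_f/\delta_k^2$ fresh samples. Under additive Gaussian noise, the first-order method converges on a smooth strongly convex function if and only if $c_f/c_g\ge(\gamma/\eta)^2$, where $\gamma$ is the radius update factor and $\eta$ is the acceptance level. This threshold is independent of the function, the dimension and the noise covariance. Below it, the iterates are almost surely unbounded. At and above it, the error is $\exp(-\Theta(k/\sqrt{\log k}))$ and $\mu_k$ obeys a law of the iterated logarithm. We also treat quadratic models, show that no constants suffice at flat minimizers, and restore convergence by enlarging only the test sample.

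## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[f(x;\xi)],\tag{1.1}$$
where $f$ is smooth and only sampled values and gradients are available.

Trust-region methods for (1.1) usually require a model that is accurate, relative to the radius, with a fixed probability [2–6]. In STORM [3], the radius is known before sampling, so this requirement translates into a sample size. Following Fan and Yuan [7], Wang and Yuan [1] proposed STRME, in which the radius $\delta_k=\mu_k\|g_k\|$ depends on the gradient of the current model. Their requirement on the sample size then takes the form
$$p_k\ge c_g/\delta_k^2,\tag{1.2}$$
whose right-hand side is unknown until the sample has been drawn. They point out this difficulty in [1, Section 4.1] and fall back on prescribed growth rates.

The obvious alternative is to keep sampling until (1.2) holds. Paquette and Scheinberg [8] suggest such a loop for line search, referring to [5], and it is close to the norm test of [9]. The analysis in [8] assumes that the resulting gradient is accurate with a fixed probability, as does the recent framework [10]. It also governs the function estimates by a separate control variable, to guard against falsely accepted steps.

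However, a sample that decides its own size can stop on noise. This is a classical consequence of the law of the iterated logarithm [11], and its scale was found by Darling and Erdős [12]. Jastrzębski [13] recently showed that, for noise such as ours, no terminating rule of this kind guarantees a relative mean-square error below one. He therefore chooses sample sizes from past iterations.

Sequential sampling has been analyzed for the ASTRO trust-region methods [14–16]. There the radius is fixed before sampling, and the sample sizes are inflated by $(\log k)^{1+\varepsilon}$ or by a sufficiently large problem-dependent constant. These conditions are sufficient ones. Non-convergence has been studied for probabilistic direct search [17], where the function values are exact.

In this paper we ask whether STRME converges when it follows (1.2) literally. To our knowledge this has not been considered. The above theories do not apply, because for a fixed small $\mu_k$ the probability of an accurate model tends to zero near a solution. Our contributions, all for additive Gaussian noise, are as follows.

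1. We find the exact convergence threshold $c_f/c_g=(\gamma/\eta)^2$ for strongly convex problems. In particular, drawing more gradient samples can destroy convergence.
2. In the convergent regime we determine the order of the rate, which is not linear, and prove a law of the iterated logarithm for $\mu_k$ with its exact constant.
3. Below the threshold, no nondegenerate stationary point of a non-convex function can be the limit. At a flat minimizer of a convex function, convergence fails for all constants.
4. Enlarging only the test sample gives the deterministic complexity bounds up to a factor $\sqrt{\log\log(1/\epsilon)}$. In contrast, enlarging only the gradient sample until the models satisfy the assumptions of [1] makes the iterates unbounded.

Section 2 presents the algorithm. Section 3 treats the non-convex, convex and strongly convex cases. Section 4 discusses larger samples, and Section 5 concludes. All proofs are in the Appendix.

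**Notations.** The norm is Euclidean, $\log^+=\max\{\log,0\}$, and $Q$ is the upper tail of the standard normal law. We write $f^*=\inf f$, and $\mathbb P_k$ for probability conditional on everything before iteration $k$. Positive constants $c,C$ may change from line to line. They depend on the problem, the parameters and auxiliary constants already fixed, but not on $k$, $x_k$ or $\mu_k$.

## 2 A sampling framework based on random models and estimates

### 2.1 Sampled models and estimates

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(x;\xi)=f(x)+\xi^Tx$ with $\xi\sim N(0,\Sigma)$. The matrix $\Sigma$ is positive definite with largest eigenvalue $\sigma^2$.

A further noise term independent of $x$ would cancel in the algorithm. Let $\mathcal N$ be any set of positive integers containing $1,2,4,8,\dots$. This covers both sampling one at a time and repeated doubling.

**Algorithm 2.1 (STRME with sequential sampling).** Choose $x_0$, $\gamma>1$, $\eta\in(0,1)$, $c_g,c_f,\mu_{\max}>0$, and $\mu_0=\mu_{\max}\gamma^{-J_0}$ with an integer $J_0\ge0$. For $k=0,1,\dots$:

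1. Draw fresh independent gradients at $x_k$, and let $\bar g_n$ be the mean of the first $n$. Set
$$p_k=\min\{n\in\mathcal N:\ n\mu_k^2\|\bar g_n\|^2\ge c_g\},\qquad g_k=\bar g_{p_k},\qquad \delta_k=\mu_k\|g_k\|.$$
2. Compute a trial step $s_k$ for the model $m_k(s)=g_k^Ts+\frac12s^TB_ks$ on $\|s\|\le\delta_k$.
3. Draw $q_k=\lceil c_f/\delta_k^2\rceil$ fresh samples. Let $f_k^0$ and $f_k^s$ be the means of $f(x_k;\xi)$ and $f(x_k+s_k;\xi)$ over them.
4. If $f_k^0-f_k^s\ge-\eta\,m_k(s_k)$, the iteration is *successful*: set $x_{k+1}=x_k+s_k$ and $\mu_{k+1}=\min\{\gamma\mu_k,\mu_{\max}\}$. Otherwise it *fails*: set $x_{k+1}=x_k$ and $\mu_{k+1}=\mu_k/\gamma$.

We omit the numerical safeguard of [1] that redraws a model when $\|g_k\|\le10^{-8}$. It is not used in the analysis there.

**Assumption 2.** The symmetric matrix $B_k$ and the step $s_k$ are chosen before the test sample is drawn. For some $\kappa\in[0,1/\mu_{\max}]$,
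$$\|B_k\|\le\kappa,\qquad \|s_k\|=\delta_k,\qquad m_k(s_k)\le m_k(-\mu_kg_k).$$

The condition $\kappa\mu_{\max}\le1$ is also imposed in [1]. Under it the model has no stationary point in the interior of the trust region, so both the exact minimizer and the Cauchy point $-\mu_kg_k$ are admissible. The *first-order method* has $\kappa=0$.

Assumptions 1 and 2 hold throughout. Whenever a result refers to a stationary point $x^*$, we assume $x_0\ne x^*$. Since $\delta_k$ has no atoms under $\mathbb P_k$, almost surely $x_k\ne x^*$ for all $k$.

Three numbers govern the algorithm:
$$a=\frac{c_g}{2\sigma^2},\qquad b=\frac{\eta^2c_f}{2\sigma^2},\qquad \theta=\frac{b}{a\gamma^2}=\frac{\eta^2c_f}{\gamma^2c_g}.$$

### 2.2 Analysis of the level process

Write $\bar\mu_j=\mu_{\max}\gamma^{-j}$ and define the *level* $J_k$ by $\mu_k=\bar\mu_{J_k}$. A failure raises the level by one. A success lowers it by one unless it is zero. Our first lemma is a version of the counting argument of [5, 6].

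**Lemma 2.1.** Mark some of the iterations $k_0,\dots,k_0+K-1$, and suppose that every marked iteration with $J_k\ge j$ is successful. Then
$$\#\{\text{marked, successful, } J_k\le j\}\ \ge\ \#\{\text{marked}\}-\tfrac12\big(K+|J_{k_0}-j|\big).$$

The second lemma bounds the length of a stay at high levels.

**Lemma 2.2.** Let $j\ge J_0$, and let $\tau$ be a time such that $\{k<\tau\}$ is known before iteration $k$. Suppose that $\mathbb P_k(\text{failure})\le1/8$ whenever $k<\tau$ and $J_k>j$. Then, for positive integers $K,\ell_0$, with probability at least $1-K2^{-\ell_0/2}$, any $\ell_0+1$ consecutive indices in $[0,\min\{\tau,K\}]$ include one with $J_k\le j$.

## 3 Stochastic trust-region with sequentially sampled models

### 3.1 Theoretical properties of one iteration

In this subsection we drop the index $k$ and write $\mathbb P$ for $\mathbb P_k$. Put
$$v=\nabla f(x),\qquad D=f(x+s)-f(x),\qquad t(x)=1+\log^+(1/\|v\|).$$
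The first two lemmas show that noise stops the sampling at a rate of about $e^{-a/\mu^2}$ per unit of $\log n$.

**Lemma 3.1.** There is $c_1>0$ such that $h(\mu)=c_1\mu^2e^{-a/\mu^2}$ is at most $1$ and, for all real $n,r>0$,
$$\mathbb P(p>n)\le e\,n^{-h(\mu)/2},\qquad \mathbb P(\delta\le r)\le Cr^{h(\mu)}.$$

**Lemma 3.2.** For each $\varepsilon\in(0,1)$,
$$\mathbb P(\text{failure})\le C_\varepsilon\big(\mu^2+t(x)e^{-(1-\varepsilon)a/\mu^2}\big).$$

*Remark 3.1.* By Lemma 3.1 the sampling terminates almost surely. Moreover, for fixed $\mu$, we have $\|g\|/\|v\|\to\infty$ in probability as $v\to0$. The gradient error is then about $\delta/\mu$, so no fixed constant of full linearity works uniformly in $x$ and $\mu$.

Nevertheless, a majority of the iterations behave well.

**Lemma 3.3.** There are constants $c_0,c_2,\pi_0>0$ with the following property. Put $\hat\mu(x)=c_2/\sqrt{\log(1+t(x))}$. Call an iteration *regular* if either it succeeds with $D\le-c_0\mu\|v\|^2$, or it fails with $\mu>\hat\mu(x)$. Then $\mathbb P(\text{regular})\ge\frac12+\pi_0$.

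The next two lemmas show that a step produced by noise is accepted with probability about $e^{-b/\mu^2}$.

**Lemma 3.4.** For $\varepsilon\in(0,1)$ and $K_\varepsilon=4/(\eta\varepsilon)$,
$$\mathbb P(\text{success},\ \|g\|\ge K_\varepsilon\|v\|)\le C_\varepsilon e^{-(1-\varepsilon)b/\mu^2}.$$

**Lemma 3.5.** Fix $\varepsilon\in(0,1)$. If $\mu$ is small enough and $\log(1/\|v\|)\ge e^{(1+\varepsilon)a/\mu^2}$, then
$$\mathbb P(\text{success})\ge e^{-(1+4\varepsilon)b/\mu^2}.$$

We also need to know that large jumps are possible, and that very precise landings are unlikely.

**Lemma 3.6.** For each $R'>0$ there is $C_*>0$ such that $\|v\|\le R'$ implies $\mathbb P(\text{success},\ \delta>R')\ge e^{-C_*/\mu^2}$.

**Lemma 3.7.** If $v\ne0$, $r>0$ and $0<w\le1$, then
$$\mathbb P(|\delta-r|\le w)\le Cw^{1/4}\mu^{-2}(1+\|v\|^{-2}).$$

Finally, call an iteration *harmful* if it is successful and $D>0$.

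**Lemma 3.8.** Let $f$ be $\lambda$-strongly convex. There is $\zeta\in\mathbb R$, positive if $\eta\kappa<\lambda$, such that for $v\neq0$,
$$\mathbb P(\text{harmful})\le\min\big\{\tfrac12,\ C\exp(-b/\mu^2-\zeta/\mu)\big\}.$$

### 3.2 Non-convergence for non-convex problems

Let $x^*$ be a stationary point such that, for some $\beta\ge1$ and $R>0$,
$$\|\nabla f(x)\|\ge c\|x-x^*\|^\beta\qquad\text{whenever }\|x-x^*\|\le R.\tag{3.1}$$
This holds with $\beta=1$ at every stationary point with nonsingular Hessian.

**Theorem 3.1.** Suppose that (3.1) holds and $\theta<1$. Then almost surely $\|x_k-x^*\|>R$ for infinitely many $k$.

*Remark 3.2.* The iterates may come very close to $x^*$. The theorem says that they are always thrown out again.

### 3.3 Non-convergence for convex problems

At a flat minimizer, progress is so slow that no value of $\theta$ is large enough.

**Theorem 3.2.** Let $f$ be convex and satisfy (3.1). Suppose that $\|\nabla f(x)\|\le C\|x-x^*\|^{1+\nu}$ near $x^*$, for some $\nu>0$. Then, for all $c_f,c_g,\gamma,\eta$, the iterates are almost surely unbounded.

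An example is the function equal to $\|x\|^4$ on the unit ball and to $4\|x\|-3$ outside it.

### 3.4 The threshold and convergence rates for strongly convex problems

We now state the main result.

**Theorem 3.3.** Let $f$ be $\lambda$-strongly convex with minimizer $x^*$.

(i) If $\theta<1$, the iterates are almost surely unbounded.

(ii) Suppose that $\theta>1$, or that $\theta=1$ and $\eta\kappa<\lambda$. Then almost surely only finitely many iterations are harmful, and
$$\exp\Big(-\frac{Ck}{\sqrt{\log k}}\Big)\le\|x_k-x^*\|\le\exp\Big(-\frac{ck}{\sqrt{\log k}}\Big)\tag{3.2}$$
for all large $k$. Moreover, almost surely,
$$\limsup_{k\to\infty}\ \mu_k\sqrt{2\log\log\frac1{\|\nabla f(x_k)\|}}=\frac{\gamma\sqrt{c_g}}{\sigma}.\tag{3.3}$$

In particular, the first-order method converges if and only if $c_f/c_g\ge(\gamma/\eta)^2$.

*Remark 3.3.* The threshold has the following informal explanation. In a convergent run, the sampling loop must pass through $k^{1+o(1)}$ logarithmic scales before it sees the true gradient. Success therefore requires $\mu_k^2\lesssim a/\log k$. After a success, the method tries a relative radius $\gamma$ times larger, at which the model is mostly noise. This model is accepted with probability up to $e^{-b/\mu^2}\approx k^{-\theta}$, which is summable when $\theta>1$. At $\theta=1$, the curvature of $f$ decides.

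*Remark 3.4.* For the values $\gamma=2$ and $\eta=0.1$ used in [1], the threshold is $c_f=400\,c_g$. The experiments there use the same term $1/\delta^2$ for both samples. They also use finite data sets and a prescribed growing lower bound on the sample size, which we do not model.

## 4 How to enlarge the sample sizes

### 4.1 Enlarging the test sample

Let $T_\epsilon$ be the first $k$ with $\|\nabla f(x_k)\|\le\epsilon$ in the non-convex case, and with $f(x_k)-f^*\le\epsilon$ in the convex cases. Put $\mathcal L_\epsilon=\sqrt{\log\log(1/\epsilon)}$.

**Theorem 4.1.** Use $q_k=\lceil c_f\phi_k/\delta_k^2\rceil$ in Algorithm 2.1, where $\phi_k\ge1$ is deterministic and $\phi_k/\log k\to\infty$. For all $c_f,c_g>0$, the following hold almost surely as $\epsilon\to0$, with constants that may depend on the run.

(i) If $f$ is bounded below, then $T_\epsilon=O(\epsilon^{-2}\mathcal L_\epsilon)$.

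(ii) If $f$ is convex with bounded level sets, then $T_\epsilon=O(\epsilon^{-1}\mathcal L_\epsilon)$.

(iii) If $f$ is strongly convex, then $T_\epsilon=\Theta(\mathcal L_\epsilon\log(1/\epsilon))$.

Thus the gradient sample needs no inflation, and neither $\Sigma$, $L$ nor $\epsilon$ has to be known.

### 4.2 Enlarging the gradient sample

One might instead change the stopping rule so that the models become accurate with a fixed probability. This has the opposite effect.

**Theorem 4.2.** Let $f$ be strongly convex and $\alpha\in(1/2,1)$. In Step 1, replace $c_g$ by $c_g(1+\log n)$. If $c_g$ is large enough, then
$$\mathbb P_k\big(\|g_k-\nabla f(x_k)\|\le\delta_k\big)\ge\alpha\quad\text{for all }k,$$
and the iterates are almost surely unbounded for every $c_f>0$.

*Remark 4.1.* In Theorem 4.2, take $B_k=0$ and $\mu_{\max}$ small. Give the model the constant term $f(x_k)$, and shift both estimates equally so that $f_k^0=f(x_k)$. These changes do not affect the run. For large $c_g$ and $c_f$, Assumption 1 of [1] then holds with probabilities arbitrarily close to one and with arbitrarily small constants $\epsilon_F,\kappa_f$, by (6.3) below.

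Theorem 3.1 of the arXiv version of [1] would now give a nonnegative supermartingale dominating a multiple of $f(x_k)-f^*$, and hence bounded iterates. That theorem therefore cannot hold as stated. In case (iii) of its proof, the expected error on the event of inaccurate estimates is bounded by $\kappa_f\delta_k^2$ times the probability of that event. The assumption gives only $\kappa_f\delta_k^2$.

## 5 Conclusion

We have determined when STRME converges if its circular sample-size condition is enforced by sequential sampling. The relative radius adapts by itself to the law of the iterated logarithm, and the strength of the ratio test then decides convergence.

The results are asymptotic and use additive Gaussian noise. We have not treated other noise laws, prescribed lower bounds on the sample sizes, or the boundary case $\theta=1$ for quadratic models with $\eta\kappa\ge\lambda$.

## 6 Appendix

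### A: Proofs of lemmas and theorems

Within one iteration, write $\bar g_n=v+S_n/n$ and $W_n=\Sigma^{-1/2}S_n$. Then $W_n$ is a standard Gaussian walk and $\|S_n\|\le\sigma\|W_n\|$. The Gaussian estimates that we use are collected in Lemma 6.1 in Part B. An upper bound on a probability with a free constant in front will only be checked for small $\mu$ when it is trivial otherwise.

Put $\mathrm{Pred}=-m(s)$. Assumption 2 and smoothness give
$$|\mathrm{Pred}-\delta^2/\mu|\le\kappa\delta^2/2,\qquad \mathrm{Pred}\ge\delta^2/(2\mu),\qquad \|s+\mu g\|^2\le2\kappa\mu\delta^2,\tag{6.1}$$
$$|D-v^Ts|\le L\delta^2/2,\qquad D\le-\mathrm{Pred}+\|g-v\|\delta+(\kappa+L)\delta^2/2.\tag{6.2}$$
Here we used $g^Ts\le-\mathrm{Pred}+\kappa\delta^2/2\le-\delta^2(1/\mu-\kappa)$.

Given the model and the step, $f^0-f^s=-D+\varsigma Z$, where $Z$ is standard normal and
$$\varsigma^2=s^T\Sigma s/q,\qquad \varsigma\le\min\{\sigma\delta,\ \eta\delta^2/\sqrt{2b}\}.\tag{6.3}$$
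Success means $\varsigma Z\ge\eta\,\mathrm{Pred}+D$. Hence, for $z\ge0$,
$$\eta\,\mathrm{Pred}+D\ge\eta z\delta^2\quad\Longrightarrow\quad \mathbb P(\text{success}\mid\text{model, step})\le Q(z\sqrt{2b})\le\tfrac12e^{-bz^2}.\tag{6.4}$$

**Proof of Lemma 2.1.** Consider a marked iteration that is not counted on the left. It is either a success with $J_k>j$ or a failure with $J_k<j$, so it lowers $|J_k-j|$ by one. Any other iteration raises $|J_k-j|$ by at most one. The final value is nonnegative, which gives the inequality. ∎

**Proof of Lemma 2.2.** If the conclusion fails, there is $k_1\in[1,K]$ with $J_{k_1}=j+1$, $k_1+\ell_0\le\tau$, and $J_k>j$ for $k_1\le k\le k_1+\ell_0$. At least half of the $\ell_0$ iterations starting at $k_1$ then fail. For fixed $k_1$, this has probability at most $2^{\ell_0}8^{-\ell_0/2}=2^{-\ell_0/2}$. ∎

**Proof of Lemma 3.1.** Let $Y_n$ be the component of $nv+S_n$ along a leading unit eigenvector of $\Sigma$. Let $N$ be the smallest power of two with $N\ge1+\mu^{-2}$. Sampling stops no later than $n=N^i$ if $|Y_n|\ge\sqrt{c_gn}/\mu$.

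Given the walk up to time $N^{i-1}$, the variable $Y_{N^i}$ is normal with variance $\sigma^2N^i(1-1/N)$. Whatever its mean, the stopping inequality has probability at least $Q(z)$, where
$$z^2=\frac{2a}{\mu^2}\cdot\frac N{N-1}\le\frac{2a}{\mu^2}+2a.$$
Now $Q(z)\ge c\mu e^{-a/\mu^2}$ and $\log N\le C/\mu$. For small enough $c_1$ and $n\ge1$, it follows that
$$\mathbb P(p>n)\le(1-Q(z))^{\lfloor\log n/\log N\rfloor}\le e\,n^{-h(\mu)/2}.$$
The bound is trivial for $n<1$. The second claim follows from $p\ge c_g/\delta^2$. ∎

**Proof of Lemma 3.2.** We may assume $v\ne0$ and $\varepsilon\le(1-\eta)/4$. Put $n_1=\varepsilon^2c_g/(16\mu^2\|v\|^2)$.

If $p\le n_1$, then
$$\|S_p\|\ge\sqrt{c_gp}/\mu-p\|v\|\ge(1-\varepsilon/4)\sqrt{c_gp}/\mu.$$
Since $1+\log^+n_1\le Ct(x)/\mu$, Lemma 6.1(b) gives
$$\mathbb P(p\le n_1)\le Ct(x)\mu^{-1}e^{-(1-\varepsilon/4)^3a/\mu^2}\le Ct(x)e^{-(1-\varepsilon)a/\mu^2}.$$

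If $p>n_1$ and $\|g-v\|>\varepsilon\|g\|$, then $\|S_p\|/p>\varepsilon\|v\|/2$. By Lemma 6.1(c), this has probability at most $C\mu^2$.

Finally, suppose that $\|g-v\|\le\varepsilon\|g\|$. For small $\mu$, (6.1) and (6.2) give
$$\eta\,\mathrm{Pred}+D\le-(1-\eta)\delta^2/(8\mu).$$
By (6.3) and Chebyshev's inequality, failure then has conditional probability at most $C\mu^2$. ∎

**Proof of Lemma 3.3.** By (6.4), a success with $D>-\eta\,\mathrm{Pred}/2$ has probability at most
$$Q_0=Q\big(\sqrt{2b}/(4\mu_{\max})\big)<\tfrac12.$$
Let $\varepsilon\le1/2$. The event $\|g\|<\varepsilon\|v\|$ forces $p\ge c_g/(\varepsilon\mu\|v\|)^2$ and $\|S_p\|/p\ge\|v\|/2$. By Lemma 6.1(c), its probability is at most $C\varepsilon^2$.

Fix $\varepsilon$ and $\pi_0>0$ with $Q_0+C\varepsilon^2\le\frac12-2\pi_0$. Outside these two events, every success satisfies
$$D\le-\eta\mu\|g\|^2/4\le-c_0\mu\|v\|^2,\qquad c_0=\eta\varepsilon^2/4.$$
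If $\mu\le\hat\mu(x)$, Lemma 3.2 bounds the probability of failure by $C\big(c_2^2+(1+t(x))^{1-a/(2c_2^2)}\big)$. This is at most $\pi_0$ when $c_2$ is small. ∎

**Proof of Lemma 3.4.** If $\|g\|\ge K_\varepsilon\|v\|$, then $D\ge-\eta\varepsilon\delta^2/(4\mu)-L\delta^2/2$. For small $\mu$, apply (6.4) with $z=(1-\varepsilon/2)/\mu$. ∎

**Proof of Lemma 3.5.** Put $T=e^{(1+\varepsilon)a/\mu^2}$. All $o(1)$ terms refer to $\mu\to0$ and are uniform in $\|v\|\le e^{-T}$. With probability $1-o(1)$, the following three events occur:

- $p\le e^T$, by Lemma 3.1 and $h(\mu)T\to\infty$;
- $\|W_n\|^2\le2(1+3\varepsilon)an/\mu^2$ for all $n\le e^T$, by Lemma 6.1(b);
- $\delta\le\sqrt\mu$, by Lemma 6.1(c) and $\delta\le\mu(\|v\|+\sup_n\|S_n\|/n)$.

On these events, $\|g\|\ge\sqrt{c_g}\,e^{-T/2}/\mu$, so $\|v\|=o(\|g\|)$. The stopping rule therefore gives
$$\|S_p\|^2\ge(1-o(1))\,2a\sigma^2p/\mu^2.$$
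By the Cauchy–Schwarz inequality, $\|S_p\|^4\le(S_p^T\Sigma S_p)\|W_p\|^2$. Hence
$$\frac{S_p^T\Sigma S_p}{\|S_p\|^2}\ge\frac{(1-o(1))\sigma^2}{1+3\varepsilon}.$$
By (6.1), $s/\delta=-S_p/\|S_p\|+o(1)$. Also $q=(1+o(1))c_f/\delta^2$. Thus
$$\varsigma^2\ge\frac{(1-o(1))\eta^2\delta^4}{2b(1+3\varepsilon)},\qquad \eta\,\mathrm{Pred}+D=(1+o(1))\frac{\eta\delta^2}{\mu}.$$
The conditional probability of success is at least $Q(z)$, with $z^2/2=(1+o(1))(1+3\varepsilon)b/\mu^2$. The lower bound for $Q$ in Part B completes the proof. ∎

**Proof of Lemma 3.6.** Put $\rho=1+\max\{R',\sqrt{c_g}\}$. The set of $\xi$ with $\rho\le\mu\|v+\xi\|\le\rho+1$ contains a ball of radius $1/(2\mu_{\max})$ within distance $C/\mu$ of the origin. The first sample lies in this set with probability at least $e^{-C/\mu^2}$.

In that case $p=1$ and $\delta\in[\rho,\rho+1]$. Hence $\varsigma\ge c$ and $\eta\,\mathrm{Pred}+D\le C/\mu$. Success then has probability at least $Q(C/\mu)\ge e^{-C'/\mu^2}$. ∎

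**Proof of Lemma 3.7.** Let $n$ be a power of two in $[w^{-1/2},2w^{-1/2}]$. We have
$$\mathbb P(p>n)\le C/(n\mu^2\|v\|^2).$$
This is trivial if $n\mu^2\|v\|^2<4c_g$. Otherwise $p>n$ forces $\|S_n\|/n\ge\|v\|/2$, and Chebyshev's inequality applies.

By Lemma 6.1(d), for each $i\le n$ the event $\big|\mu\|\bar g_i\|-r\big|\le w$ has probability at most $Cw\sqrt i/\mu$. These bounds sum to at most $Cw^{1/4}/\mu$. Adding the two estimates proves the lemma. ∎

**Proof of Lemma 3.8.** The bound $1/2$ follows from (6.4). Put $r=\|x-x^*\|$, so that $\lambda r\le\|v\|\le Lr$. Choose $A\ge2L/\lambda$ so large that
$$z_0=\frac{\lambda/2-L/A}{\eta}-\frac\kappa2$$
is positive if $\eta\kappa<\lambda$, and set $\zeta=2bz_0$.

If $\delta\ge Ar$, strong convexity gives $D\ge(\lambda/2-L/A)\delta^2$. Then (6.4) with $z=1/\mu+z_0\ge0$ gives the claimed bound.

It remains to consider the event $E=\{\delta<Ar,\ D>0\}$. On $E$, success has conditional probability at most $e^{-b/\mu^2+b\kappa/\mu}$. So it suffices to show that $\mathbb P(E)\le Ce^{-c/\mu^2}$.

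For small $\mu$, (6.1) and (6.2) show that $D>0$ implies $\|g-v\|\ge\|g\|/2$, and hence $\|g-v\|\ge\|v\|/3$. On $E$ we therefore have
$$p>n_0:=\frac{c_g\lambda^2}{A^2\|v\|^2},\qquad \|S_p\|^2\ge\max\Big\{\frac{c_gp}{4\mu^2},\ \frac{p^2\|v\|^2}9\Big\}.$$
If $2^{i-1}n_0<p\le2^in_0$, this gives $\|W_p\|^2\ge c\,2^in_0(\mu^{-2}+2^i)$. By Lemma 6.1(a),
$$\mathbb P(E)\le C\sum_{i\ge1}e^{-c(\mu^{-2}+2^i)}\le Ce^{-c/\mu^2}.\qquad∎$$

**Proof of Theorems 3.1 and 3.2.** In Theorem 3.2, convexity and (3.1) make $x^*$ the only stationary point. By continuity, both gradient bounds then hold on every ball around $x^*$, with constants depending on its radius. In both theorems it is therefore enough to show that
$$\Omega=\{\|x_k-x^*\|\le R\text{ for all }k\ge0\}$$
has probability zero for every initial state. We may then restart at each deterministic time and, for Theorem 3.2, let $R\to\infty$.

Take $C_*$ from Lemma 3.6 with $R'=(L+2)R$. On $\Omega$, no step longer than $R'$ is accepted. By the conditional Borel–Cantelli lemma,
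$$\sum_ke^{-C_*/\mu_k^2}<\infty\quad\text{almost surely on }\Omega.\tag{6.5}$$
We shall show that this sum is also almost surely infinite on $\Omega$.

*Step 1: choice of scales.* Put $u_k=-\log\|x_k-x^*\|$. Fix $\varepsilon>0$ with $(1-2\varepsilon)\gamma^2>1+6\varepsilon$. For Theorem 3.1 we also require
$$(1+5\varepsilon)b<(1-2\varepsilon)a\gamma^2,\tag{6.6}$$
which is possible because $\theta<1$.

Put $M=8\beta+8$, and fix an integer $m$ with $m\varepsilon b>C_*+2$. For a large level $j$, let $y=\bar\mu_j^{-2}$ and
$$K=\lceil e^{(C_*+1)y}\rceil,\qquad \ell_0=\lceil y^2\rceil,\qquad \ell=\lceil e^{(1+5\varepsilon)by}\rceil,$$
$$U=e^{(1-2\varepsilon)a\gamma^2y},\qquad U_0=U/(2M^m).$$
We take $j$ so large that $J_0\le j$ and $u_0\le U_0$.

Let $\tau$ be the first $k$ with $\|x_k-x^*\|>R$ or $u_k>U$. Call an iteration $k<\tau$ *long* if $J_k>j$, it is successful, and $\|g_k\|\ge K_\varepsilon\|\nabla f(x_k)\|$. Call it *critical* if $J_k=j$ and $u_k>U_0$.

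*Step 2: five likely events.* Each of the following has probability tending to one as $j\to\infty$.

**(E1)** Any $\ell_0+1$ consecutive indices in $[0,\min\{\tau,K\}]$ include one with $J_k\le j$. In particular, $J_k\le j+\ell_0$ on this interval.

For $k<\tau$, (3.1) gives $t(x_k)\le CU$. At levels above $j$, Lemma 3.2 bounds the failure probability by $C(y^{-1}+e^{-\varepsilon a\gamma^2y})\le1/8$. So Lemma 2.2 applies.

**(E2)** If $k<\min\{\tau,K\}$ and $J_k\le j$, then $\delta_k>2e^{-U_0}$.

The function $h$ is increasing, and $h(\bar\mu_j)U_0\ge e^{cy}$. The claim follows from Lemma 3.1 and a union bound.

**(E3)** If $k<\min\{\tau,K\}$ and $J_k\le j+\ell_0$, then $u_{k+1}\le M\bar u_k$, where $\bar u_k=\max\{u_k,U_0\}$.

A violation requires $\big|\delta_k-\|x_k-x^*\|\big|\le e^{-M\bar u_k}$. By Lemma 3.7 and (3.1), its conditional probability is at most
$$C\exp\big(-M\bar u_k/4+2\beta\bar u_k+Cy^2\big)\le e^{-U_0}.$$
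A union bound again suffices.

**(E4)** Any $\ell$ consecutive iterations starting at an index at most $K$ include fewer than $m$ long ones.

By Lemma 3.4, an iteration is long with conditional probability at most $Ce^{-(1+6\varepsilon)by}$. Hence (E4) fails with probability at most $(K+1)(Ce^{-\varepsilon by})^m\to0$.

**(E5)** There is no $k_1\le K$ such that the first $\lceil\ell/(2\ell_0)\rceil$ critical iterations from $k_1$ onward exist and all fail.

At a critical iteration, $\log(1/\|\nabla f(x_k)\|)\ge U_0-\log L\ge e^{(1+\varepsilon)ay}$. By Lemma 3.5, (E5) fails with probability at most $(K+1)\exp(-e^{\varepsilon by}/(2\ell_0))\to0$.

*Step 3: on $\Omega$ and (E1)–(E5), we have $\tau>K$.* Suppose that $\tau\le K$, so that $u_\tau>U$. Let $k_0<\tau$ be the last index before $\tau$ with $u_{k_0}\le U_0$, and put $I=\{k_0+1,\dots,\tau-1\}$.

By (E2), a success at $k\in I$ with $J_k\le j$ would give $u_{k+1}<U_0$. All such iterations therefore fail. After at most $j$ iterations of $I$, the level is thus at least $j$, and it remains so throughout $I$.

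If $|I|\ge\ell$, then (E1) gives at least $\lfloor(\ell-j)/(\ell_0+1)\rfloor\ge\ell/(2\ell_0)$ critical iterations in $I$. They all fail, contrary to (E5). Hence $|I|<\ell$.

An accepted step in $I$ that is not long satisfies
$$\delta_k\le K_\varepsilon\bar\mu_j\|\nabla f(x_k)\|\le\tfrac12\|x_k-x^*\|.$$
It therefore raises $u_k$ by at most $C\|\nabla f(x_k)\|/\|x_k-x^*\|$. The total of these increases is at most $C\ell$ in Theorem 3.1, and at most $C\ell e^{-\nu U_0}$ in Theorem 3.2. In both cases it is at most $U_0$ for large $j$, using (6.6) in the first case.

By (E3), $u_{k_0+1}\le MU_0$. By (E3) and (E4), $I$ contains at most $m-1$ long iterations, and each multiplies $u_k$ by at most $M$. Consequently
$$u_\tau\le M^{m-1}(MU_0+U_0)\le U,$$
a contradiction.

*Step 4: conclusion.* On $\Omega$ and (E1)–(E5), Step 3 and (E1) give
$$\sum_ke^{-C_*/\mu_k^2}\ge\lfloor K/(\ell_0+1)\rfloor e^{-C_*y}.$$
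The right-hand side tends to infinity with $j$, and the probability of (E1)–(E5) tends to one. So the sum is almost surely infinite on $\Omega$. By (6.5), $\mathbb P(\Omega)=0$. ∎

**Proof of Theorem 3.3.** Part (i) follows from Theorem 3.1, because (3.1) holds for every $R$.

For part (ii), put $w_k=-\log(f(x_k)-f^*)$. Smoothness and strong convexity give
$$w_k=2u_k+O(1),\qquad \|\nabla f(x_k)\|^2\ge2\lambda e^{-w_k}.$$
A successful step that is not harmful joins two points of the level set of $x_k$. It therefore satisfies
$$\delta_k\le\sqrt{8/\lambda}\;e^{-w_k/2}.\tag{6.7}$$

*Step 1: progress without harmful iterations.* Fix $w_*\ge0$ and let $w_0\ge-w_*$. Suppose that none of the first $K$ iterations is harmful, and that at least $(1+\pi_0)K/2$ of them are regular. We claim that
$$w_K\ge cK/\sqrt{\log K}\qquad\text{if }K\ge C(w_*)(J_0+1),\tag{6.8}$$
where $c$ does not depend on $w_*$.

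We may assume $w_K\le K$. Then $t(x_k)\le CK$ for all $k<K$. Hence there is a level $i\le C\log K$ with
$$c/\sqrt{\log K}\le\bar\mu_i\le\min_{k<K}\hat\mu(x_k).$$
Apply Lemma 2.1 at level $i$, marking the regular iterations. It gives at least $(\pi_0K-J_0-i)/2\ge\pi_0K/4$ regular successes with $\mu_k\ge\bar\mu_i$. Each raises $w_k$ by at least $2\lambda c_0\bar\mu_i$, which proves (6.8).

*Step 2: a uniform chance of never being harmed.* We show that, if $w_0\ge-w_*$, then
$$\mathbb P(\text{no iteration is harmful})\ge c(w_*)>0,\tag{6.9}$$
uniformly in $J_0$ and in the choice of models and steps.

Let $H_k=\mathbb P_k(\text{harmful})\le1/2$. Define a law $\tilde{\mathbb P}$ by conditioning each iteration, given its past, on not being harmful. This at most doubles any one-step probability. It does not decrease the probability of being regular, because a regular iteration is not harmful.

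Let $N_j$ be the number of successes at level $j$, and write $h=h(\bar\mu_j)$. To bound $\tilde{\mathbb E}N_j$, we restart at the first visit to level $j$, where $w_k\ge-w_*$ still holds. We may thus assume $J_0=j$.

By (6.7) and Lemma 3.1, a success at level $j$ has conditional $\tilde{\mathbb P}$-probability at most $Ce^{-hw_k/2}$. By Azuma's inequality, the number of regular iterations required in Step 1 is missed with probability at most $e^{-cK}$. Hence
$$\tilde{\mathbb E}N_j\le C(j+1)+C\sum_{K\ge3}\Big(e^{-cK}+e^{-chK/\sqrt{\log K}}\Big).$$
In the last sum, the terms with $K\le h^{-4}$ contribute at most $Ch^{-1}\sqrt{\log(2+1/h)}$. The remaining terms are $O(e^{-c\sqrt K})$. Therefore
$$\tilde{\mathbb E}N_j\le C\bar\mu_j^{-3}e^{a/\bar\mu_j^2}.$$

Between two failures at level $j$, there is a success at level $j+1$. So level $j$ is visited at most $N_j+N_{j+1}+1$ times. Lemma 3.8 now gives
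$$\tilde{\mathbb E}\sum_kH_k\le C\sum_{j\ge0}\bar\mu_j^{-3}\exp\Big(-\frac{b-a\gamma^2}{\bar\mu_j^2}-\frac\zeta{\bar\mu_j}\Big)=:C'.$$
The series converges under either hypothesis of (ii). By the definition of $\tilde{\mathbb P}$ and Jensen's inequality,
$$\mathbb P(\text{no harmful iteration before }K)=\tilde{\mathbb E}\prod_{k<K}(1-H_k)\ge\tilde{\mathbb E}\,e^{-2\sum_kH_k}\ge e^{-2C'}.$$
Letting $K\to\infty$ proves (6.9).

*Step 3: recurrence.* Choose a level $i$ with $\bar\mu_i\le\hat\mu(x)$ whenever $f(x)-f^*\ge1$. Let $\chi_k$ be the indicator of a regular success with $J_k\le i$. When $f(x_k)-f^*\ge1$, the proof of Lemma 2.1 gives
$$|J_{k+1}-i|-|J_k-i|\le1-2\cdot\mathbf 1\{\text{regular}\}+2\chi_k.$$
By (6.1) and (6.3), every success satisfies
$$D\le\sigma\delta|Z|-\eta\delta^2/(2\mu_{\max})\le C_2Z^2,\qquad C_2=\mu_{\max}\sigma^2/(2\eta).$$
Thus
$$f(x_{k+1})-f(x_k)\le C_2Z^2-2\lambda c_0\bar\mu_i(f(x_k)-f^*)\chi_k.$$

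Put $\omega=(C_2+1)/(2\pi_0)$ and define $w_*$ by $e^{w_*}=\max\{1,\omega/(\lambda c_0\bar\mu_i)\}$. The nonnegative process $f(x_k)-f^*+\omega|J_k-i|$ has conditional drift at most $-1$ while $w_k<-w_*$. So almost surely $w_k\ge-w_*$ infinitely often.

At each such time, (6.9) shows that the conditional probability of only finitely many harmful iterations is at least $c(w_*)$. By Lévy's zero–one law, this event has probability one.

*Step 4: the rate.* Almost surely, the proportion of regular iterations has lower limit at least $\frac12+\pi_0$. Applying Step 1 after the last harmful iteration gives $w_k\ge ck/\sqrt{\log k}$ for large $k$. This is the upper bound in (3.2).

By Lemma 3.1, the probability that (6.7) and $h(\mu_k)w_k\ge4\log k$ both hold is $O(k^{-2})$. By the Borel–Cantelli lemma, every late successful iteration therefore has $h(\mu_k)\le k^{-1+o(1)}$. It follows that
$$\mu_k^2\le(1+o(1))\,a/\log k\qquad\text{along successful iterations.}\tag{6.10}$$

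Next, consider the event that iteration $k$ is successful, $\mu_k^2\le(1+\varepsilon)a/\log k$, and $\|g_k\|\ge K_\varepsilon\|\nabla f(x_k)\|$. By Lemma 3.4, its probability is at most
$$Ck^{-(1-\varepsilon)b/((1+\varepsilon)a)}.$$
Since $b/a\ge\gamma^2>1$, this is summable for small $\varepsilon$. Hence every late accepted step satisfies $\delta_k\le C\|x_k-x^*\|/\sqrt{\log k}$. It follows that $u_{k+1}-u_k\le C/\sqrt{\log k}$ for large $k$, and summation gives the lower bound in (3.2).

*Step 5: the iterated logarithm.* By (3.2), $\log\log(1/\|\nabla f(x_k)\|)\sim\log k$. So (3.3) is equivalent to
$$\limsup_{k\to\infty}\mu_k^2\log k=a\gamma^2.$$

If $k'$ is the last success in $[k/2,k)$, then $\mu_k\le\gamma\mu_{k'}$. If there is no such success, then $\mu_k\le\mu_{\max}\gamma^{-\lfloor k/2\rfloor}$. Thus (6.10) shows that the upper limit is at most $a\gamma^2$.

For the reverse inequality, fix a small $\varepsilon>0$ and put
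$$y=\bar\mu_j^{-2},\qquad K=\lfloor e^{(1-2\varepsilon)a\gamma^2y}\rfloor,\qquad \ell_0=\lceil y^2\rceil.$$
Let $\tau$ be the first $k$ with $t(x_k)>K$. By Lemma 3.2, Lemma 2.2 applies for large $j$, and its exceptional probabilities are summable in $j$. By (3.2), $t(x_k)=o(k)$, so $\tau>K$ for large $j$.

Almost surely, for every large $j$, some $k\in[K-\ell_0,K]$ therefore satisfies
$$\mu_k^2\log k\ge y^{-1}\log(K-\ell_0)\longrightarrow(1-2\varepsilon)a\gamma^2.$$
Letting $\varepsilon\to0$ along a sequence completes the proof. ∎

**Proof of Theorem 4.1.** Lemmas 3.1–3.4 use the test sample only through the upper bound in (6.3), so they remain valid. Moreover, (6.4) now holds with $b\phi_k$ in place of $b$. Iteration $k$ is thus harmful with probability at most $\exp(-b\phi_k/(4\mu_{\max}^2))$, which is summable.

Almost surely, there is then a time $k_0$ after which no iteration is harmful. Also, for all large $K$, at least $(1+\pi_0)K/2$ of the $K$ iterations starting at $k_0$ are regular.

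For (i) and (ii), suppose that $\epsilon$ is small and that no iterate with index in $[k_0,k_0+K]$ meets the stopping criterion. In case (ii), convexity gives
$$\|\nabla f(x_k)\|\ge(f(x_k)-f^*)/D_0,$$
where $D_0$ is the diameter of the level set of $x_{k_0}$. In both cases, $t(x_k)=O(\log(1/\epsilon))$ on this interval.

Choose a level $i$ with $\bar\mu_i\asymp1/\mathcal L_\epsilon$ and $\bar\mu_i\le\hat\mu(x_k)$ throughout the interval. Lemma 2.1 gives at least $(\pi_0K-J_{k_0}-i)/2$ regular successes with $\mu_k\ge\bar\mu_i$.

In case (i), each of them lowers $f$ by at least $c_0\bar\mu_i\epsilon^2$. In case (ii), each raises $1/(f-f^*)$ by at least $c_0\bar\mu_i/D_0^2$, while this quantity stays below $1/\epsilon$. Since $i=O(\log\mathcal L_\epsilon)$, both bounds follow.

For (iii), observe that for large $k$, Lemma 3.4 holds with $b$ replaced by any fixed larger number. Step 4 of the preceding proof therefore gives (3.2). Inverting (3.2) gives the claim. ∎

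**Proof of Theorem 4.2.** Since $v\ne0$, the sampling terminates by the strong law of large numbers.

If $\|g-v\|>\delta$, then $\|W_p\|^2>2ap(1+\log p)$. By Lemma 6.1(a), this has probability at most
$$2^{d/2}\sum_{n\ge1}(en)^{-a/2},$$
which is at most $1-\alpha$ for large $c_g$.

If $\|g-v\|\le\delta=\mu\|g\|$ and $\mu$ is small, the last paragraph of the proof of Lemma 3.2 applies. So the failure probability is at most $1-\alpha+C\mu^2$, uniformly in $x$. At all sufficiently high levels, this is bounded by a constant smaller than $1/2$. By the strong law for bounded martingale differences, almost surely $J_k$ does not tend to infinity.

Thus $\sum_ke^{-C/\mu_k^2}=\infty$ for every $C$. Lemma 3.6 still holds, because the stopping rule is unchanged at $n=1$. The argument for (6.5) now shows that the iterates almost surely leave every ball. ∎

### B: Related lemmas

We use the standard bounds
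$$c\,e^{-z^2/2}/(1+z)\le Q(z)\le\tfrac12e^{-z^2/2}\qquad(z\ge0).$$
We also use the inequalities of Azuma and Doob, and two classical facts from [18]:

- **Conditional Borel–Cantelli lemma.** If $A_k$ is determined by the end of iteration $k$, then almost surely $A_k$ occurs infinitely often if and only if $\sum_k\mathbb P_k(A_k)=\infty$.
- **Lévy's zero–one law.** For any event $A$ determined by the run, $\mathbb P_k(A)\to\mathbf 1_A$ almost surely.

**Lemma 6.1.** Let $n,z>0$ be real and $\varepsilon\in(0,1)$. Below, $i$ ranges over the positive integers.

(a) $\mathbb P(\|W_i\|\ge z\sqrt n\text{ for some }i\le n)\le\varepsilon^{-d/2}e^{-(1-\varepsilon)z^2/2}$.

(b) $\mathbb P(\|W_i\|\ge z\sqrt i\text{ for some }i\le n)\le C_\varepsilon(1+\log^+n)e^{-(1-\varepsilon)z^2/2}$.

(c) $\mathbb P(\sup_{i\ge n}\|S_i\|/i\ge z)\le\operatorname{tr}\Sigma/(nz^2)$.

(d) If $Y$ is Gaussian with covariance $\Sigma$ and any mean, then $\mathbb P\big(\big|\|Y\|-r\big|\le w\big)\le Cw$ for all $r,w>0$.

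*Proof.* For (a), apply Doob's inequality to the submartingale $\exp((1-\varepsilon)\|W_i\|^2/(2n))$, $i\le n$. Its mean is at most $\varepsilon^{-d/2}$.

For (b), cover $[1,n]$ by geometric blocks of ratio $(1-\varepsilon/2)^{-1}$, and apply (a) with $\varepsilon/2$ on each block.

Part (c) is Doob's inequality for the reverse martingale $S_i/i$.

For (d), use coordinates in which $\Sigma$ is diagonal. The shell is covered by its $d$ parts on which $|y_l|\ge\|y\|/\sqrt d$, for $l=1,\dots,d$. On the $l$-th part, $|\partial\|y\|/\partial y_l|\ge1/\sqrt d$. Each line parallel to the $l$-th axis therefore meets that part in a set of length at most $4w\sqrt d$. The coordinate $Y_l$ is independent of the others and has bounded density, which proves the claim. ∎
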